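\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}

\title{The longitudinal fluctuation integral of the Sherrington--Kirkpatrick model: the exponent $4/5$ and its amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The longitudinal fluctuations of the Sherrington--Kirkpatrick model are described by an integral over Parisi order parameters. Near the critical temperature, Parisi, Sarra and Talamanca predicted that it gives a correction of order $N^{-4/5}$, assuming that its cutoff can be removed. We define the integral on the steepest-descent contour, with $K+1$ weights $w_j$ and the measure $\prod dw_j/w_j$. For the full Parisi functional, at every positive temperature and every field with broken replica symmetry, we prove that a neighborhood of the saddle point gives the correction $-C_\star N^{-4/5}$ when $N^{1/5}\ll K\ll N^{1/4}/\log N$. The amplitude does not depend on the cutoff. It is an explicit functional of the Parisi measure times a universal constant, the decay rate of integrated Brownian motion above a wall with an area penalty. For the truncated functional we remove the cutoff at fixed $N$ and obtain an exact formula. For the real discretization of the truncated theory we prove the predicted scaling form, and show that there the exponent is lost when the cutoff is removed. The results concern these integrals: transverse fluctuations, and hence the quenched free energy itself, are not treated.
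\end{abstract}

\section{Introduction}

The speed at which the free energy of the Sherrington--Kirkpatrick (SK) model reaches Parisi's value at low temperature is an old question. Write $f-f_\infty\sim N^{-\alpha}$. Simulations and heuristic arguments suggested $\alpha=2/3$ \cite{Bil,ABMM}, while Franz, Parisi and Ricci-Tersenghi have recently argued for $3/4$ \cite{FPR}. Aronow and Lopatto proved that in zero field the difference lies between constant multiples of $N^{-11/12}$ and $N^{-2/3}$ \cite{AL}.

Parisi, Sarra and Talamanca \cite{PST} isolated the longitudinal fluctuations, which preserve the form of Parisi's ansatz. These are described by an integral over nondecreasing functions $q(x)$. For the truncated functional that holds near the critical point, they found that the loop expansion with cutoff $\Lambda$ has the form $\Lambda\,g(\Lambda^5/N)$. They deduced $\alpha=4/5$ from the hypothesis that this expression has a finite, nonzero limit as $\Lambda\to\infty$, and supported the value by a simulation. The argument is formal and gives no amplitude. We know of no rigorous evaluation of the integral.

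Here we evaluate it without perturbation theory. The starting point is that the vertices of the theory come from the choice of coordinates. As a function of the overlap distribution, the truncated functional is exactly quadratic. The full Parisi functional, even after multiplication by $N$, is quadratic up to $o(1)$ on the relevant scale. The only interaction that remains is the positivity of the overlap distribution. On the steepest-descent contour it becomes a hard wall for an integrated Brownian motion, and the correction is
\[
-\lambda N^{-4/5}\int \big(a(q)\rho(q)^2\big)^{1/5}dq .
\]
Here $\rho$ is the density of the Parisi measure, $a$ is a third moment of the local susceptibility, and $\lambda$ is a universal constant. For the full functional we prove this throughout the spin-glass phase, for a local contour and a window of cutoffs. For the truncated functional we prove it on the whole contour, also with the cutoff removed. On the real contour simulated in \cite{PST}, the scaling form holds but the hypothesis on $\Lambda\to\infty$ fails. We do not prove that these integrals approximate the quenched free energy. A conjecture on this point is given in the conclusions.

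Several ideas come from earlier work. Complex replica-symmetry-breaking parameters were used for finite-size corrections of the random energy model in \cite{CPV,DM}. Convexity in the overlap distribution is due to Auffinger and Chen \cite{AC}, and related second-variation bounds appear in \cite{AL}. Integrated Brownian motion above a wall is Burkhardt's semiflexible polymer \cite{Bur}. Our block decomposition follows the subadditive method used for small-ball constants \cite{LS}.

In Sec.~\ref{sec:long} we define the integrals and state the results. In Sec.~\ref{sec:vert} we eliminate the vertices, and in Sec.~\ref{sec:cut} we turn the contour integral into a positive expectation. Its asymptotics are found in Sec.~\ref{sec:scal}. Sec.~\ref{sec:real} treats the real contour. Two derivations are placed in the appendices.

\section{Longitudinal fluctuations}\label{sec:long}

Fix $\beta>0$ and a field $h\ge0$. For a probability measure $\mu$ on $[0,1]$, the function $\zeta(q)=\mu([0,q])$ is the inverse of Parisi's $q(x)$. The Parisi functional is
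\[
\cP(\mu)=\Phi(0,h)-\frac{\beta^2}{2}\int_0^1q\,\zeta(q)\,dq ,
\]
where, with primes denoting derivatives in $y$,
\begin{equation}\label{eq:pde}
\partial_q\Phi+\frac{\beta^2}{2}\big(\Phi''+\zeta\,\Phi'^2\big)=0,\qquad \Phi(1,y)=\log 2\cosh y .
\end{equation}
It has a unique minimizer $\mu_*$ \cite{AC}, and its minimum $\cP_*$ is the limiting pressure of the SK model \cite{Gue,Tal}. Let $\zeta_*,\Phi_*$ correspond to $\mu_*$, put $m=\Phi_*'$ and $D=\Phi_*''$, and let
\[
dX_q=\beta^2\zeta_*(q)\,m(q,X_q)\,dq+\beta\,dB_q,\qquad X_0=h,
\]
with $B$ a standard Brownian motion. We define the positive continuous function
\[
a(q)=\beta^6\,\E\,D(q,X_q)^3 .
\]

By the \emph{spin-glass phase} we mean that either $h=0$ and $\beta>1$, or $h>0$ and $\mu_*$ is not a point mass. We use three known facts in this phase.
\begin{itemize}
\item The support of $\mu_*$ is an interval $I=[q_-,q_+]$ with $q_-<q_+<1$, and $q_-=0$ exactly when $h=0$. In the interior of $I$, the measure has a smooth density $\rho$. There may be atoms at the endpoints. These are theorems of Lopatto \cite[Theorem 1.1]{L1}, \cite[Theorem 1.1]{L2}.
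\item We have $|m|\le1$, $0<D\le1$ and $|\partial_y^kD|\le C_kD$ for all $k$ \cite[Lemma 3.1]{L2}.
\item We have $\E\,m(q,X_q)^2=q$ on $I$; see \cite[Lemma 2.2]{L2}.
\end{itemize}
Differentiating the last identity twice by It\^o's formula gives $\zeta_*=\E D'^2/(2\E D^3)$ inside $I$. This function is Lipschitz, so $\rho$ is bounded.

The functional used in \cite{PST} is the truncation
\begin{equation}\label{eq:L}
\cL=-\int_0^1\Big[\frac\tau2q(x)^2-\frac16\Big(xq(x)^3+3q(x)^2\int_x^1q(x')\,dx'\Big)+\frac1{12}q(x)^4\Big]dx ,
\end{equation}
with $0<\tau<1/4$. When we work with $\cL$, the same symbols refer to its saddle point:
\[
q_-=0,\quad q_+=\tfrac12\big(1-\sqrt{1-4\tau}\big),\quad \mu_*=2\cdot\mathbf 1_I\,dq+(1-2q_+)\delta_{q_+},\quad \rho=2,\quad a=1 ,
\]
and $\cL_*=\cL(\mu_*)$.

For a real or complex measure $\nu$ on $[0,1]$ of total mass zero, put
\[
\eta_\nu(s)=\nu([0,s]),\qquad \chi_\nu(s)=\int_s^1\eta_\nu=-\int(q-s)_+\,\nu(dq),\qquad \|\nu\|=\|\chi_\nu\|_{L^2[0,1]} .
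\]

\subsection*{The integral on the steepest-descent contour}

The replica method leads to the weight $e^{N\cP}$. Since $\mu_*$ is a minimum of $\cP$, this weight decays in the imaginary directions. As a cutoff, take the grid $s_j=q_-+j|I|/K$, $0\le j\le K$, and write $\mu_w=\sum_jw_j\delta_{s_j}$. Choose a base point $\bar w$ with positive entries of sum one, and set
\[
\Gamma_R=\Big\{\bar w+iu:\ u\in\R^{K+1},\ \sum_ju_j=0,\ \|\mu_u\|\le R\Big\} .
\]
We define
\begin{equation}\label{eq:Z}
Z_{N,K}=\int_{\Gamma_R}e^{N\cP(\mu_w)}\,\frac{dw_1\cdots dw_K}{(2\pi i)^K\,w_0w_1\cdots w_K}.
\end{equation}
The continuation of $\cP$ to complex weights is given by Lemma~\ref{lem:exp} below. The integral is real, by the symmetry $u\to-u$.

The measure in \eqref{eq:Z} is a choice, which the formal expansion of \cite{PST} leaves open. We make it because it is consistent under changes of the cutoff. Indeed, for $0<c<\operatorname{Re}v$,
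\[
\int_{c-i\infty}^{c+i\infty}\frac{dw}{2\pi i}\,\frac1{w(v-w)}=\frac1v ,
\]
so merging two weights gives back the same measure with $K-1$ in place of $K$. No counterterm will be needed.

The universal constant is defined as follows. For $z=(y,v)\in\R^2$, let $A_t=y+vt+\int_0^tB_s\,ds$ under $\E_z$, and put
\begin{equation}\label{eq:lambda}
\begin{gathered}
F_L=\mathbf 1\{A\ge0\text{ on }[0,L]\}\,e^{-\int_0^LA_t\,dt},\qquad \Theta(L)=\sup_z\E_zF_L,\\
\lambda=-\lim_{L\to\infty}\frac1L\log\Theta(L).
\end{gathered}
\end{equation}
The limit exists because $\Theta$ is nonincreasing and submultiplicative. We show in Lemma~\ref{lem:block} that $0<\lambda<\infty$.

\begin{theorem}\label{thm:full}
Let $(\beta,h)$ be in the spin-glass phase. Let $N\to\infty$ with
\begin{equation}\label{eq:window}
K/N^{1/5}\to\infty,\qquad K\log N=o(NR^2),\qquad R\le N^{-3/8}.
\end{equation}
Take any base point with $\bar w_j\ge N^{-2}$ and $\|\mu_{\bar w}-\mu_*\|\le N^{-2/5}$. Then $Z_{N,K}>0$ for large $N$, and
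\[
\frac1N\log Z_{N,K}=\cP_*-\big(C_\star+o(1)\big)N^{-4/5},\qquad C_\star=\lambda\int_{q_-}^{q_+}\big(a(q)\rho(q)^2\big)^{1/5}dq\in(0,\infty).
\]
\end{theorem}

With $R=N^{-3/8}$, the condition on the cutoff is $N^{1/5}\ll K\ll N^{1/4}/\log N$. Admissible base points exist, as we check in Sec.~\ref{sec:vert}. For the truncated functional, neither $R$ nor $K$ needs an upper bound.

\begin{theorem}\label{thm:trunc}
Let $0<\tau<1/4$, and define $Z_{N,K}$ by \eqref{eq:Z} with $\cL$ in place of $\cP$ and $R=\infty$. The integral converges absolutely and does not depend on $\bar w$. For every fixed $N>0$, with $G(q)=\int_0^qB_s\,ds$,
\[
Z_{N,\infty}:=\lim_{K\to\infty}Z_{N,K}=e^{N\cL_*}\;\E\exp\Big(-\sqrt N\int\big(G-\min_IG\big)\,d\mu_*\Big).
\]
If $N\to\infty$ and $K/N^{1/5}\to\infty$, where $K=\infty$ is allowed, then
\[
\frac1N\log Z_{N,K}=\cL_*-\big(4^{1/5}\lambda\,q_++o(1)\big)N^{-4/5}.
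\]
\end{theorem}

\subsection*{The integral on the real contour}

Let $q_1\le\dots\le q_{K+1}$ be the order statistics of $K+1$ independent uniform points of $[0,1]$. Put
\[
\mu_{\mathbf q}=\frac{2q_+}{K}\sum_{k=1}^K\delta_{q_k}+(1-2q_+)\delta_{q_{K+1}},\qquad \Delta=\cL(\mu_{\mathbf q})-\cL_*,\qquad Z^{\rm re}_{N,K}=\E\,e^{-N\Delta}.
\]
Thus $q(x)$ has $K$ equal bins and a plateau. This is the discretization simulated in \cite{PST}, except that there one bin is pinned at zero. The observable is $\langle\Delta\rangle=\E[\Delta e^{-N\Delta}]/Z^{\rm re}_{N,K}$.

\begin{theorem}\label{thm:real}
Let $0<\tau\le2/9$. There is a concave function $\varphi$, independent of $\tau$, with $\varphi(\kappa)\asymp\kappa^{1/4}+\kappa$, such that the following holds. If $N\to\infty$ and $K/N^{1/5}\to k\in(0,\infty)$, then
\begin{equation}\label{eq:real}
-\frac1K\log Z^{\rm re}_{N,K}\longrightarrow\log\frac1{q_+}+\varphi\big(2q_+^5k^{-5}\big).
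\end{equation}
Every limit point of $N^{4/5}\langle\Delta\rangle$ lies between $c(k^{-1/4}+k^{-4})$ and $C(k^{-1/4}+k^{-4})$, with $c,C>0$ depending only on $\tau$. If instead $K\to\infty$ at fixed $N$, then $\langle\Delta\rangle$ tends to a positive constant that does not depend on $N$.
\end{theorem}

Equation \eqref{eq:real} is the scaling form $\Lambda\,g(\Lambda^5/N)$ with $\Lambda=K$, and the exponent is $4/5$ for each fixed $k$. But the amplitude has no positive limit as $k\to\infty$: it decays slowly, like $k^{-1/4}$.

In what follows, $c$ and $C$ are positive constants that do not depend on $N$ or $K$.

\section{The vertices of the theory}\label{sec:vert}

We begin with $\cL$. Since $q(x)$ is nondecreasing, the cubic part of \eqref{eq:L} equals
\[
\frac1{12}\iint\big[(q\vee q')^3+3(q\wedge q')^2(q\vee q')\big]\,\mu(dq)\,\mu(dq').
\]
Also $\int_0^1(q-s)_+(q'-s)_+\,ds=\frac12(q\wedge q')^2(q\vee q')-\frac16(q\wedge q')^3$. Hence
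\[
\cL(\mu)=\frac12\int_0^1\Big(\int(q-s)_+\,\mu(dq)\Big)^2ds+\int\Big(\frac{q^3}6-\frac{\tau q^2}2-\frac{q^4}{12}\Big)\mu(dq).
\]
This quadratic polynomial defines $\cL$ for complex weights. For $s\in I$ we have $\int(q-s)_+\,d\mu_*=\tau-s+s^2$, and this integral vanishes for $s>q_+$. Expanding around $\mu_*$ gives
\begin{equation}\label{eq:quad}
\cL(\mu)-\cL_*=\frac12\|\mu-\mu_*\|^2+\frac1{12}\int(q-q_+)_+^3\,(2-3q_+-q)\,\mu(dq).
\end{equation}
The last term vanishes when $\mu$ is carried by $I$. It is nonnegative for all probability measures when $q_+\le1/3$, that is, when $\tau\le2/9$. So the cubic and quartic vertices of \cite{PST} arise from passing from $\mu$ to $q(x)$.

The full functional is not quadratic, but its cubic remainder is controlled by $\chi_\nu$ alone, with no derivative. Let $\cH$ be the closure in $L^2[0,1]$ of the functions $\chi_\nu$, for $\nu$ a real measure on $I$ of mass zero. Put $\cQ_0(\nu)=\int_0^1a\chi_\nu^2$. Quadratic forms are extended bilinearly to complex measures.

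\begin{lemma}\label{lem:exp}
In the spin-glass phase, $\cP$ extends holomorphically to a ball around $\zeta_*$ in $L^\infty([0,1];\mathbb C)$. There is a quadratic form $\cQ$ on $\cH$ with the following properties.
\begin{enumerate}
\item If $\nu$ is a complex measure on $I$ of mass zero and $\|\eta_\nu\|_\infty\le c$, then
\[
\Big|\cP(\mu_*+\nu)-\cP_*-\tfrac12\cQ(\nu)\Big|\le C\int_0^1|\chi_\nu|^3 .
\]
\item The form $\cQ-\cQ_0$ is Hilbert--Schmidt on $\cH$, and $c\|\nu\|^2\le\cQ(\nu)\le C\|\nu\|^2$ for real $\nu$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:exp}. For the truncated functional we set $\cQ=\cQ_0$.

Let $f^K$ denote the piecewise linear interpolation of a function $f$ on the grid. Define a probability measure $\mu^K$ on the grid by $\int f\,d\mu^K=\int f^Kd\mu_*$. For $\nu=\mu^K-\mu_*$ we have $|\eta_\nu|\le C/K$, because $\rho$ is bounded and the atoms of $\mu_*$ lie on the grid. Moreover $\chi_\nu$ vanishes at the grid points and outside $I$. Thus
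\begin{equation}\label{eq:muK}
\|\mu^K-\mu_*\|\le\|\chi_{\mu^K-\mu_*}\|_\infty\le CK^{-2}.
\end{equation}
Mixing $\mu^K$ with a fraction $1/N$ of the uniform measure on the grid gives an admissible base point for Theorem~\ref{thm:full}.

If $\nu$ is carried by the grid, then $\chi_\nu$ is piecewise linear, and so
\begin{equation}\label{eq:inv}
\|\chi_\nu\|_\infty\le CK^{1/2}\|\nu\|,\qquad\|\eta_\nu\|_\infty\le CK^{3/2}\|\nu\| .
\end{equation}
Under \eqref{eq:window} we have $K=o(N^{1/4})$ and $K^{-2}\le N^{-2/5}\le R$ for large $N$. Let $w$ be complex, of sum one, and suppose that $\nu=\mu_w-\mu_*$ satisfies $\|\nu\|\le3R$. We apply \eqref{eq:inv} to $\mu_w-\mu^K$ and get
\[
\|\eta_\nu\|_\infty\le CK^{3/2}N^{-3/8}+C/K\to0,\qquad N\int|\chi_\nu|^3\le CNK^{1/2}R^3\le CK^{1/2}N^{-1/8}\to0 .
\]
By Lemma~\ref{lem:exp}, uniformly over such $w$,
\begin{equation}\label{eq:gauss}
N\big(\cP(\mu_w)-\cP_*\big)=S(w)+o(1),\qquad S(w)=\frac N2\,\cQ(\mu_w-\mu_*).
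\end{equation}

\section{Removal of the cutoff}\label{sec:cut}

Let $G$ be the centered Gaussian process on $I$ with $G(q_-)=0$ and
\[
\E\Big(\int G\,d\nu\Big)^2=\cQ(\nu)
\]
for every real $\nu$ of mass zero. Since $\cQ\le C\|\cdot\|^2$, its mean-square derivative satisfies $\E|G'(q)-G'(q')|^2\le C|q-q'|$. We may therefore take its paths to be $C^1$. Define
\begin{equation}\label{eq:W}
W_{N,K}=\E\exp\Big(-\sqrt N\Big[\int G\,d\mu_*-\min_jG(s_j)\Big]\Big).
\end{equation}
For $K=\infty$ the minimum is taken over $I$. We abbreviate $dw_1\cdots dw_K/(2\pi i)^K$ by $d\mathbf w$.

\begin{lemma}\label{lem:dual}
For every positive base point, $\displaystyle\int_{\Gamma_\infty}e^{S(w)}\frac{d\mathbf w}{w_0\cdots w_K}=W_{N,K}$.
\end{lemma}

\begin{proof}
For $\xi\in\R^{K+1}$ put
\[
S_\xi(w)=S(w)-w\cdot\xi,\qquad p_0(\xi)=\int_{\Gamma_\infty}e^{S_\xi(w)}\,d\mathbf w .
\]
On the contour $\operatorname{Re}w_j=\bar w_j>0$, and $e^S$ has Gaussian decay. Writing $1/w_j=\int_0^\infty e^{-w_j\xi_j}d\xi_j$, we see by Fubini's theorem that the integral in the lemma is $\int_{\xi\ge0}p_0(\xi)\,d\xi$. Since $\sum w_j=1$, adding $t$ to all coordinates of $\xi$ multiplies $p_0$ by $e^{-t}$. Integration over $t$ gives
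\[
\int_{\xi\ge0}p_0(\xi)\,d\xi=\int_{\R^K}p_0(0,\xi')\,e^{\min(0,\xi'_1,\dots,\xi'_K)}\,d\xi' .
\]
On the other hand,
\[
e^{S(w)}=\E\exp\Big(\sqrt N\sum_{j=1}^Kw_jG(s_j)-\sqrt N\int G\,d\mu_*\Big).
\]
By Fourier inversion, $p_0(0,\cdot)$ is the density of $(\sqrt NG(s_j))_{1\le j\le K}$ under the measure weighted by $e^{-\sqrt N\int G\,d\mu_*}$. As $G(s_0)=0$, this gives \eqref{eq:W}.
\end{proof}

For the truncated functional, $G$ is integrated Brownian motion. Equation \eqref{eq:quad} and Lemma~\ref{lem:dual} give
\begin{equation}\label{eq:exact}
Z_{N,K}=e^{N\cL_*}W_{N,K}.
\end{equation}
At fixed $N$, the integrand in \eqref{eq:W} is bounded by the integrable variable $e^{2\sqrt N\|G\|_\infty}$. So $W_{N,K}\to W_{N,\infty}$ by dominated convergence. This proves the first part of Theorem~\ref{thm:trunc}.

For the full functional we cannot simply insert \eqref{eq:gauss} into \eqref{eq:Z}, because the integral oscillates and is much smaller than the integral of its modulus. We move the contour separately for each $\xi$.

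\begin{lemma}\label{lem:red}
Under the assumptions of Theorem~\ref{thm:full},
\[
e^{-N\cP_*}Z_{N,K}=(1+o(1))\,W_{N,K}+O\big(e^{-cNR^2}\big).
\]
\end{lemma}

\begin{proof}
As before, the left side equals $\int_{\xi\ge0}p(\xi)\,d\xi$, where
\[
p(\xi)=\int_{\Gamma_R}e^{N(\cP(\mu_w)-\cP_*)-w\cdot\xi}\,d\mathbf w .
\]
Fix $\xi$, and let $w_\xi$ minimize $S_\xi$ over real vectors of sum one. For real $w$ of sum one and real $u$ of sum zero,
\begin{equation}\label{eq:mod}
\operatorname{Re}S_\xi(w+iu)=S_\xi(w)-\tfrac N2\cQ(\mu_u).
\end{equation}
When $w=w_\xi$ the imaginary part vanishes. Translating the Gaussian contour, we get
\begin{equation}\label{eq:p0}
p_0(\xi)=e^{S_\xi(w_\xi)}\int_{\R^K}e^{-N\cQ(\mu_u)/2}\,\frac{du}{(2\pi)^K}.
\end{equation}

Call a term \emph{negligible} if its modulus is at most $\exp(S_\xi(\bar w)+CK\log N-cNR^2)$, with constants independent of $\xi$. By \eqref{eq:inv} we have $\max_j|u_j|\le CK^{3/2}\|\mu_u\|$. Hence all the Euclidean lengths and volumes below are at most $e^{CK\log N}$, and so is $\int e^{-N\cQ(\mu_u)/4}du$. In particular, the part of \eqref{eq:p0} with $\|\mu_u\|>R$ is negligible.

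Let $v=w_\xi-\bar w$ if $\|\mu_{w_\xi-\bar w}\|\le R$. Otherwise let $v$ be the positive multiple of $w_\xi-\bar w$ with $\|\mu_v\|=R$. In both cases $S_\xi(\bar w+tv)$ is nonincreasing on $[0,1]$. If $v\ne0$, cut the ball $\|\mu_u\|\le R$ into segments parallel to $v$. Apply Cauchy's theorem to the rectangle swept out by each segment when the base point moves from $\bar w$ to $\bar w+v$. These rectangles lie in the region where \eqref{eq:gauss} holds. On their two lateral sides $\|\mu_u\|=R$, so by \eqref{eq:mod} these sides give a negligible total. Up to a negligible term, we may thus compute $p(\xi)$ on $\Gamma_R+v$.

In the first case, the integrand on $\Gamma_R+v$ is $1+o(1)$ times the positive integrand of \eqref{eq:p0}. So $p(\xi)=(1+o(1))p_0(\xi)$ up to a negligible term. In the second case,
\[
S_\xi(w_\xi)\le S_\xi(\bar w+v)\le S_\xi(\bar w)-\tfrac N2\cQ(\mu_v)\le S_\xi(\bar w)-cNR^2,
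\]
and both $p(\xi)$ and $p_0(\xi)$ are negligible. Uniformly in $\xi$, we have shown that
\[
|p(\xi)-p_0(\xi)|\le o(1)\,p_0(\xi)+e^{-\bar w\cdot\xi}\,e^{S(\bar w)+CK\log N-cNR^2}.
\]
Now integrate over $\xi\ge0$. We have $\prod_j\bar w_j^{-1}\le N^{2(K+1)}$ and $S(\bar w)\le CN^{1/5}$, so \eqref{eq:window} gives the claim.
\end{proof}

\section{Scaling argument}\label{sec:scal}

\begin{proposition}\label{prop:W}
For either functional, let $N\to\infty$ and $K/N^{1/5}\to\infty$, where $K=\infty$ is allowed. Then
\[
-N^{-1/5}\log W_{N,K}\longrightarrow\lambda\int_I\sigma(q)\,dq,\qquad\sigma=(a\rho^2)^{1/5}.
\]
\end{proposition}

Together with \eqref{eq:exact}, this completes the proof of Theorem~\ref{thm:trunc}. Together with Lemma~\ref{lem:red} it proves Theorem~\ref{thm:full}, since $NR^2/N^{1/5}\to\infty$.

We will cut $I$ into blocks of length of order $N^{-1/5}$. To join them we need the next lemma, proved in Appendix~\ref{app:block}. Write $\mathbf A_t=(A_t,\dot A_t)$.

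\begin{lemma}\label{lem:block}
We have $0<\lambda<\infty$. For every $\epsilon>0$ there are $y_0>2$ and $L\ge1$ such that
\[
\inf_{z\in\cB_1}\E_z\big[F_L;\ A>0\text{ on }[0,L],\ \mathbf A_L\in\operatorname{int}\cB_{1/2}\big]\ge e^{-(\lambda+\epsilon)L},
\]
where $\cB_r$ is the closed square with center $(y_0,0)$ and half-side $r$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
Put $V(f)=\sqrt N\int(f-\min_If)\,d\mu_*\ge0$, and let $G^\infty=G$. The exponent in \eqref{eq:W} differs from $-V(G^K)$ by $\sqrt N\int G\,d(\mu^K-\mu_*)$. By \eqref{eq:muK}, this Gaussian variable has variance $O(NK^{-4})=o(N^{1/5})$. H\"older's inequality then gives, for each fixed $p>1$,
\[
\E\,e^{-V(G)}\le W_{N,K}\le\big(\E\,e^{-V(G^K)}\big)^{1/p}e^{o(N^{1/5})}.
\]
It suffices to bound $\E e^{-V(G)}$ from below and $\E e^{-V(G^K)}$ from above.

\medskip\noindent\emph{Step 1: replacing $\cQ$ by $\cQ_0$.}
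Let $P$ and $P_0$ be the laws of $G$ for these two forms. We claim that for all $M,\epsilon>0$ and large $N$, both give probability at most $e^{-MN^{1/5}}$ to the event
\begin{equation}\label{eq:bad}
V(G^K)\le MN^{1/5},\qquad|\log(dP/dP_0)|>\epsilon N^{1/5}.
\end{equation}
Given this, each of the two expectations of $e^{-V(G^K)}$ is at most $e^{\epsilon N^{1/5}}$ times the other, plus $2e^{-MN^{1/5}}$. We may then work under $P_0$.

By Lemma~\ref{lem:exp}, the eigenvalues of $\cQ$ relative to $\cQ_0$ are numbers $1+\theta_i\ge c$ with $\sum\theta_i^2<\infty$. By the Feldman--H\'ajek theorem \cite{Bog}, the two laws are equivalent. In the corresponding Gaussian coordinates $g_i$,
\[
\log\frac{dP}{dP_0}=\frac12\sum_i\Big(\frac{\theta_i}{1+\theta_i}\,g_i^2-\log(1+\theta_i)\Big),
\]
and the series converges in $L^2$ under both laws. Each $g_i$ can be approximated by linear combinations of values of $G$. So for any $\delta>0$ we can write $\log(dP/dP_0)=T_1+T_2$, where $T_1$ is a quadratic polynomial in finitely many values of $G$, and $T_2$ has $L^2$ norm at most $\delta$ under both laws. Since $T_2$ lies in the Gaussian chaos of degree at most two, $|T_2|>t$ has probability at most $Ce^{-ct/\delta}$, with absolute constants \cite[Chapter 6]{Jan}. For small $\delta$, the event $|T_2|>\epsilon N^{1/5}/2$ thus has probability at most $e^{-2MN^{1/5}}$.

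By Fernique's theorem there is $M'$ such that $\|G'\|_\infty\le M'N^{1/10}$ outside another event of probability at most $e^{-2MN^{1/5}}$. Suppose that this bound holds and that $V(G^K)\le MN^{1/5}$. Then $f=N^{-1/10}G^K$ is $M'$-Lipschitz, vanishes at $q_-$, and satisfies $\int(f-\min f)\,d\mu_*\le MN^{-2/5}$. Since $\mu_*$ has support $I$, the Arzel\`a--Ascoli theorem shows that $\|f\|_\infty=o(1)$, uniformly over such functions. Hence $\|G\|_\infty=o(N^{1/10})$ and $T_1=o(N^{1/5})$. This proves the claim about \eqref{eq:bad}.

From now on $G'(q)=\int_0^q\sqrt{a}\,dB$. This process has law $P_0$, and $(G,G')$ is Markov.

\medskip\noindent\emph{Step 2: upper bound.}
Outside an event of probability $e^{-cN}$ we have $\sqrt N\|G\|_\infty\le N$. Rounding $-\sqrt N\min G^K$ up to an integer $j$, and writing $Y=j+\sqrt NG$, we get
\[
\E\,e^{-V(G^K)}\le e^{-cN}+e\sum_{j=0}^{\lceil N\rceil}\E\Big[\mathbf 1\{Y^K\ge0\}\,e^{-\int_IY^K\rho}\Big].
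\]
Fix $L$. Cut $I$ into blocks with endpoints on the grid and common length $(L+o(1))N^{-1/5}$, and discard the remainder. For the block containing $s$, let $\vartheta_N(s)\le1$ be the supremum, over the initial height and slope of $Y$, of the expectation above restricted to that block. Set $\vartheta_N=1$ on the remainder. By the Markov property, each term of the sum is at most the product of these numbers over the blocks.

Let $s$ be an interior point with $\rho(s)>0$. Measure $q$ in units of $N^{-1/5}$ and $Y$ in units of $N^{1/5}$, which leaves $\int Y^K\rho$ unchanged. The mesh now tends to zero. On the block, $Y^K$ is an affine function plus a noise that does not depend on the initial condition. In a suitable coupling, this noise converges uniformly to $\sqrt{a(s)}\int_0^tB$.

Take any sequence of initial conditions. Along a subsequence tending to infinity, the integrand tends to zero, since a nonnegative path then has diverging area. Along a convergent subsequence, its upper limit is at most the integrand of the limiting path, since the constraint is closed. Brownian scaling, with time unit $1/\sigma(s)$, removes both $a(s)$ and $\rho(s)$. By Fatou's lemma,
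\[
\limsup_N\vartheta_N(s)\le\Theta(L\sigma(s)).
\]
This also holds when $\rho(s)=0$, as $\Theta(0)=1$. A second use of Fatou's lemma gives
\[
\liminf_N\big(-N^{-1/5}\log\E\,e^{-V(G^K)}\big)\ge\int_I-\frac1L\log\Theta(L\sigma(s))\,ds .
\]
As $L\to\infty$, the lower limit of the right side is at least $\lambda\int_I\sigma$.

\medskip\noindent\emph{Step 3: lower bound.}
Fix $\epsilon>0$ and take $y_0,L$ from Lemma~\ref{lem:block}. Choose a continuous, strictly positive $\tilde\rho\ge\rho$ on $I$ such that $\tilde\sigma=(a\tilde\rho^2)^{1/5}$ satisfies $\int\tilde\sigma\le\int\sigma+\epsilon$. The natural units of length and height at $q$ are
\[
\ell(q)=\frac{N^{-1/5}}{\tilde\sigma(q)},\qquad \sqrt{Na(q)}\,\ell(q)^{3/2}=\frac1{\tilde\rho(q)\ell(q)} .
\]
Define blocks by $t_0=q_-$ and $t_{j+1}=t_j+L\ell(t_j)$, and let the last block absorb the remainder. There are $(1+o(1))N^{1/5}L^{-1}\int\tilde\sigma$ blocks.

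Put $Y=\epsilon N^{1/5}+\sqrt NG$. Consider the event on which:
\begin{itemize}
\item $Y>0$ on $I$, and $Y(q_+)<\epsilon N^{1/5}$;
\item the slope at $q_-$ lies in $[0,1]$, in the natural units there;
\item at each interior $t_j$, the pair $(Y,Y')$ lies in $\cB_1$, in the natural units there.
\end{itemize}
On this event $V(G)\le\int Y\,d\mu_*\le\int_IY\tilde\rho+\epsilon N^{1/5}$, where the last term accounts for the atoms.

The condition on the initial slope holds surely if $q_-=0$, and has probability at least $cN^{-1/10}$ otherwise. The units at $t_j$ and $t_{j+1}$ have ratio $1+o(1)$, uniformly in $j$. So $\cB_{1/2}$ in the former units lies inside $\cB_1$ in the latter. In natural units, the noise on a block converges to $\int_0^tB$ and the coefficient of the area tends to one, again uniformly in $j$. The integrand in Lemma~\ref{lem:block} is lower semicontinuous in the $C^1$ topology, and $\cB_1$ is compact. Thus, for large $N$, every block except the first and last contributes a factor at least $e^{-(\lambda+2\epsilon)L}$.

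The first and last blocks contribute factors bounded below independently of $N$. This follows by the same compactness argument, because integrated Brownian motion has full support among $C^1$ paths with the given initial data. By the Markov property,
\[
\limsup_N\big(-N^{-1/5}\log\E\,e^{-V(G)}\big)\le(\lambda+2\epsilon)\Big(\int_I\sigma+\epsilon\Big)+\epsilon .
\]
Letting $\epsilon\to0$ finishes the proof.
\end{proof}

\section{Evaluation on the real contour}\label{sec:real}

We now prove Theorem~\ref{thm:real}. Let $\{t_i\}$ be a Poisson process of unit intensity. Under $\E_z$, let $y(t)$ solve
\begin{equation}\label{eq:poisson}
\ddot y=\sum_i\delta_{t_i}-1,\qquad(y(0),\dot y(0))=z .
\end{equation}
By submultiplicativity we may define
\[
\varphi(\kappa)=\lim_{L\to\infty}\Big(-\frac1L\log\sup_z\E_z\,e^{-\kappa\int_0^Ly^2}\Big),
\]
and the limit equals the supremum over $L$. The function $\varphi$ is nonnegative, nondecreasing and concave. We use two elementary moves.

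\emph{Holding.} Start with $|y|\le1$ and $\dot y=0$. If there is exactly one jump in the next unit of time, at time $t$, then $\dot y$ returns to zero and $y$ changes by $\frac12-t$. So with probability at least $1/(2e)$ we return to $|y|\le1$, $\dot y=0$, with $|y|\le2$ on the way. In particular $\varphi(\kappa)\le C(1+\kappa)$, and $\varphi$ is continuous on $(0,\infty)$.

\emph{Steering.} Let $(y,v)$ and $(y',v')$ lie in $[-M,M]^2$, and let $\delta>0$. Choose $T\in[T_0,T_0+1)$ such that $j=v'-v+T$ is an integer. Given exactly $j$ jumps before $T$, we have $\dot y(T)=v'$ and
\[
y(T)=y+vT-\tfrac12T^2+\sum_{i\le j}(T-t_i).
\]
For large $T_0=T_0(M)$, the value of the sum that gives $y(T)=y'$ lies in $[jT/4,3jT/4]$. Hence with probability at least $c(M,\delta)$ we reach the slope $v'$ exactly and the height $y'$ within $\delta$, along a path bounded in terms of $M$.

\subsection*{The scaling form}

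Let $\chi=\chi_{\mu_{\mathbf q}-\mu_*}$. Set $t=K(1-s/q_+)$ and $y(t)=-K^2\chi(s)/(2q_+^2)$. For $s<q_+\wedge q_{K+1}$, this function solves the differential equation in \eqref{eq:poisson}, where the $t_i$ are the images of the points $q_i$. Moreover
\[
\frac N2\chi(s)^2\,|ds|=\kappa_N\,y(t)^2\,dt,\qquad\kappa_N=\frac{2q_+^5N}{K^5}\longrightarrow\kappa=2q_+^5k^{-5}.
\]

We first bound $Z^{\rm re}_{N,K}$ from above. Fix a small $\epsilon>0$. If $|q_{K+1}-q_+|>\epsilon$, then \eqref{eq:quad}, integrated between these two points, gives $\Delta\ge c\epsilon^3$. Otherwise all the points lie in $[0,q_++\epsilon]$. On this event, their density with respect to a Poisson process of intensity $K/q_+$ on that interval is
\[
(K+1)!\,(q_+/K)^{K+1}e^{K(1+\epsilon/q_+)}=q_+^K\,e^{\epsilon K/q_++O(\log K)} .
\]
Condition on the points above $q_+-\epsilon$, and keep only the part of $\int\chi^2$ below $q_+-\epsilon$. This gives
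\[
Z^{\rm re}_{N,K}\le e^{-c\epsilon^3N}+q_+^K\,e^{\epsilon K/q_++O(\log K)}\sup_z\E_z\exp\Big(-\kappa_N\int_0^{K(1-\epsilon/q_+)}y^2\Big).
\]
Letting $N\to\infty$ and then $\epsilon\to0$ proves one half of \eqref{eq:real}.

For the other half, put one point in $[q_+,q_++N^{-2}]$ and the others in $[0,q_+]$. Moving the top point to $q_+$ changes $N\Delta$ by $o(1)$. The others form a Poisson process conditioned to have $K$ points. Therefore
\[
Z^{\rm re}_{N,K}\ge cN^{-2}q_+^K\;\E_{(0,0)}\Big[e^{-\kappa_N\int_0^Ky^2};\ \dot y(K)=0\Big].
\]
Fix a small $\delta>0$, and put $\kappa'=(1+2\delta)\kappa$ and $n=\lfloor(1-\delta)K\rfloor$. We have $\E_ze^{-\kappa'\int_0^1y^2}\to0$ as $|z|\to\infty$. So Lemma~\ref{lem:times} in Appendix~\ref{app:block} provides $M$ independent of $n$, an integer $L\in[(1-2\delta)n,n]$ and a point $z_1\in[-M,M]^2$ with
\[
\E_{z_1}\Big[e^{-\kappa'\int_0^Ly^2};\ (y(L),\dot y(L))\in[-M,M]^2\Big]\ge e^{-(\varphi(\kappa')+\delta)n}.
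\]
Starting from the origin, steer to $z_1$ with a height error $|d|\le\delta$, and then run for time $L$. The error stays constant, and $(y+d)^2\le(1+\delta)y^2+2\delta$. Next steer to $|y|\le1$, $\dot y=0$. This state is reached at an integer time, since $\dot y(t)+t$ is always an integer. Finally hold until time $K$, which takes at most $3\delta K+1$ steps. The total weight is at least
\[
\exp\big(-K\big[\varphi(\kappa')+C\delta(1+\kappa)+o(1)\big]\big),
\]
with an absolute constant $C$. Letting $\delta\to0$ proves \eqref{eq:real}.

\subsection*{The behavior of the scaling function}

For small $\kappa$ put $\ell=\kappa^{-1/4}$ and $\tilde y(t)=\ell^{-3/2}y(\ell t)$, so that $\kappa\int_0^\ell y^2=\int_0^1\tilde y^2$. By Donsker's theorem, $\tilde y$ minus its initial affine part converges, together with its derivative, to integrated Brownian motion. The $L^2[0,1]$ distance of this limit from the affine functions is almost surely positive. Hence $\sup_z\E_ze^{-\int_0^1\tilde y^2}\le1-c$, and $\varphi(\kappa)\ge c/\ell$. Conversely, from any point of $[-1,1]^2$, the rescaled process stays bounded and returns to this square at time one with probability at least $c$. This follows from the full support of the limit and compactness, and it gives $\varphi(\kappa)\le C/\ell$.

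For the remaining values of $\kappa$, holding gives $\varphi(\kappa)\le C\kappa$. The bound $\varphi(\kappa)\ge c\kappa$ holds because $\int_0^1y^2\ge c$ for every path. Indeed, if there is no jump in $[\frac14,\frac34]$, then $\ddot y=-1$ there. If there is one, center on it a fixed smooth bump $0\le\psi\le1$ of height one, supported within distance $\frac14$. Then $\int y\,\ddot\psi\ge\frac12$. We conclude that $\varphi(\kappa)\asymp\kappa^{1/4}+\kappa$.

Apply \eqref{eq:real} with $uN$ in place of $N$, for $u>0$. Its left side is concave in $u$, with derivative $N\langle\Delta\rangle/K$ at $u=1$. So the limit points of this derivative lie between $\kappa\varphi'(\kappa+)$ and $\kappa\varphi'(\kappa-)$. By concavity, for any $J>1$,
\[
\frac{\varphi(J\kappa)-\varphi(\kappa)}{J-1}\le\kappa\varphi'(\kappa+)\le\kappa\varphi'(\kappa-)\le\varphi(\kappa).
\]
For a large fixed $J$, both ends are of order $\kappa^{1/4}+\kappa$. Multiplying by $K/N^{1/5}\to k$ gives the stated bounds on $N^{4/5}\langle\Delta\rangle$.

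Finally, let $K\to\infty$ at fixed $N$. Then $\mu_{\mathbf q}$ converges in probability to $2q_+\mathbf 1_{[0,1]}dq+(1-2q_+)\delta_1$. As $\cL$ is bounded and weakly continuous, $\langle\Delta\rangle$ tends to the value of $\cL-\cL_*$ at this measure. That value is positive by \eqref{eq:quad}. This completes the proof of Theorem~\ref{thm:real}.

\section{Conclusions}

The exponent $4/5$ of \cite{PST} holds for the longitudinal integral \eqref{eq:Z} in the whole spin-glass phase, within the window \eqref{eq:window}. Its amplitude is a local functional of the Parisi solution, to which the atoms of $\mu_*$ do not contribute. For the truncated functional, the hypothesis that the cutoff can be removed is true for \eqref{eq:Z} and false for the uniform real discretization.

We have not determined the correction to the quenched free energy, but the result suggests a formula for it. In a quenched average, a fluctuation at overlap $q$ is shared by a cluster of $\zeta_*(q)$ replicas. One should then replace $N$ locally by $\zeta_*(q)N$ and divide the resulting cost by $\zeta_*(q)$. If transverse fluctuations are of lower order, the SK partition function $Z_N^{\rm SK}$ should satisfy
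\[
N\cP_*-\E\log Z_N^{\rm SK}\sim\lambda N^{1/5}\int_I\zeta_*(q)^{-4/5}\big(a(q)\rho(q)^2\big)^{1/5}dq .
\]
This is a conjecture. It is compatible with the bounds of \cite{AL} and disagrees with the prediction of \cite{FPR}. As a check, one can apply the same rule formally to branching Brownian motion with decreasing variance. There the Hessian produces Brownian motion in place of its integral, and the rule returns the $N^{1/3}$ correction of Maillard and Zeitouni \cite{MZ}, including the Airy constant.

\appendix

\section{Derivation of the expansion of the Parisi functional}\label{app:exp}

We prove Lemma~\ref{lem:exp}. Write $b=\beta^2$, $\eta=\eta_\nu$ and $\chi=\chi_\nu$, so that $\partial_q\chi=-\eta$ and $\chi(1)=0$.

\emph{Linear estimates.} Let $\cD_p=\partial_q+\frac b2\partial_y^2+p\,\partial_y$, where $p$ is complex, measurable in $q$, and bounded in $C_b^k(\R)$. For $1\le j\le k$, the solution of $\cD_pf=g$ with $f(1,\cdot)=0$ satisfies
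\begin{equation}\label{eq:lin}
\|f(q)\|_{C^j}\le C\int_q^1\|g(s)\|_{C^j}\,ds,\qquad\sup_q\|f(q)\|_{C^{j+1}}\le C\sup_q\|g(q)\|_{C^j}.
\end{equation}
Both follow from Duhamel's formula, the $t^{-1/2}$ gradient bound for the heat semigroup, and Gronwall's lemma with this integrable kernel.

\emph{Continuation.} Let $\cD$ be the operator with $p=b\zeta_*m$. For $\zeta=\zeta_*+\eta$ and $\Phi=\Phi_*+U$, equation \eqref{eq:pde} reads
\[
\cD U=-\tfrac b2\zeta_*U'^2-\tfrac b2\eta\,(m+U')^2,\qquad U(1,\cdot)=0 .
\]
If $\|\eta\|_\infty$ is small, the second bound in \eqref{eq:lin} makes the associated fixed-point map a contraction on a small ball of $L^\infty([0,1];C_b^{30})$. The iterates are polynomials in $\eta$, so the solution is holomorphic in $\eta$. By uniqueness it is the usual solution when $\zeta$ is a distribution function.

\emph{The remainder.} For $\theta\in[0,1]$, let $\Phi_\theta$ correspond to $\zeta_\theta=\zeta_*+\theta\eta$. Put $U_n=\partial_\theta^n\Phi_\theta$, and let $\cD_\theta$ have drift $b\zeta_\theta\Phi_\theta'$. For $n\ge1$,
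\begin{equation}\label{eq:Un}
\cD_\theta U_n=-\frac b2\zeta_\theta\sum_{k=1}^{n-1}\binom nkU_k'U_{n-k}'-\frac{bn}2\,\eta\sum_{k=0}^{n-1}\binom{n-1}kU_k'U_{n-1-k}' .
\end{equation}
Let $\varepsilon=\|\chi\|_{L^3}$ and $\omega(q)=|\chi(q)|+\varepsilon$. Then $\int_0^1\omega^n\le C\varepsilon^n$ for $n\le3$. Let $\mathcal R_j$ be the class of functions $f$, absolutely continuous in $q$, with $f=O(\varepsilon^j)$ and $\partial_qf=O(\omega^j)$. These bounds are uniform in $y$ and $\theta$ and include $y$-derivatives. Each step below loses at most five derivatives, so the thirty available are enough. We have $\mathcal R_i\mathcal R_j\subset\mathcal R_{i+j}$ and $U_0'\in\mathcal R_0$.

We claim that for $n=1,2,3$,
\begin{equation}\label{eq:class}
U_n\in\mathcal R_n+\chi\mathcal R_{n-1}+\dots+\chi^n\mathcal R_0 .
\end{equation}
If this holds for the smaller positive indices, then \eqref{eq:Un} has the form
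\[
\cD_\theta U_n=O(\omega^n)-\eta\sum_{k<n}\chi^kg_k,\qquad g_k\in\mathcal R_{n-1-k}.
\]
The terms containing $\eta$ are removed by setting
\[
\tilde U_n=U_n-\sum_{k<n}\frac{\chi^{k+1}}{k+1}\,g_k .
\]
Indeed $\cD_\theta g_k=O(\omega^{n-1-k})$, so $\cD_\theta\tilde U_n=O(\omega^n)$, and $\tilde U_n(1,\cdot)=0$. The first bound in \eqref{eq:lin} gives $\tilde U_n=O(\varepsilon^n)$. The equation then gives $\partial_q\tilde U_n=O(\omega^n)$. Thus $\tilde U_n\in\mathcal R_n$, which proves \eqref{eq:class}.

If $h>0$, then $\chi$ is constant on $[0,q_-]$, so $|\chi(0)|\le C\varepsilon$ and $U_3(0,h)=O(\varepsilon^3)$. If $h=0$, note that $U_0$ and all the coefficients constructed in \eqref{eq:class} are even in $y$. Each $g_k$ is a sum of products of two $y$-derivatives of such functions, so it vanishes at $y=0$. Hence $U_3(0,0)=\tilde U_3(0,0)=O(\varepsilon^3)$.

At $\theta=0$, It\^o's formula and \eqref{eq:Un} show that the first derivative of $\cP$ is $\frac b2\int\eta\,(\E m^2-q)\,dq$. This is zero because $\eta$ vanishes outside $I$. Taylor's formula now gives part 1 of the lemma, with $\cQ(\nu)=U_2(0,h)$ evaluated at $\theta=0$.

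\emph{The Hessian.} Take $\theta=0$ and $\nu$ real. We have
\begin{gather*}
\cD m=0,\qquad\cD D=-b\zeta_*D^2,\\
\cD U_1'=-b\zeta_*DU_1'-b\eta mD,\qquad\cD U_2=-b\zeta_*U_1'^2-2b\eta mU_1' .
\end{gather*}
The operator $\tilde\cD=\cD+b(D'/D)\partial_y$ has a drift that is bounded with all its $y$-derivatives. Let $f$ solve $\tilde\cD f=-b\eta m$ with $f(1,\cdot)=0$. Then $Df$ solves the equation for $U_1'$, so $U_1'=Df$. The product rule gives $\cD(U_2-Df^2)=-bDf'^2$. By It\^o's formula,
\begin{equation}\label{eq:hess}
\cQ(\nu)=(Df^2)(0,h)+b\int_0^1\E\big[(Df'^2)(q,X_q)\big]\,dq .
\end{equation}

Write $f=b\chi m+r$. Then $\tilde\cD r=-b^2\chi D'$ and $r(1,\cdot)=0$. By \eqref{eq:lin}, both $r(q,y)$ and $r'(q,y)$ are integrals of $\chi$ over $[q,1]$ against uniformly bounded kernels. Insert $f'=b\chi D+r'$ into \eqref{eq:hess}. The integral becomes $\int a\chi^2$ plus a quadratic form with bounded kernel. The number $f(0,h)$ vanishes if $h=0$. If $h>0$ it is a bounded linear functional on $\cH$, because $\chi(0)$ is the average of $\chi$ over $[0,q_-]$. Therefore $\cQ-\cQ_0$ is Hilbert--Schmidt, and \eqref{eq:hess} extends to $\cH$ by continuity.

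By \eqref{eq:hess}, $\cQ\ge0$. If $\cQ$ vanishes at $\chi\in\cH$, then $b\chi D+r'=0$ along $X$ for almost every $q$. Taking expectations gives $|\chi(q)|\le C\int_q^1|\chi|$, and so $\chi=0$ by Gronwall's lemma. A nonnegative form with trivial kernel that is a compact perturbation of a coercive form is coercive. This proves part 2.

\section{Derivation of the block estimate}\label{app:block}

The first lemma applies both to $\mathbf A$ and to the process \eqref{eq:poisson}.

\begin{lemma}\label{lem:times}
Let $\mathbf A$ be a time-homogeneous Markov process in $\R^2$, and let $F_L\in[0,1]$ be a multiplicative functional of its path. Assume that $\E_zF_1\to0$ as $|z|\to\infty$, and that $\sup_z\E_zF_n=e^{-(\gamma+o(1))n}$ with $\gamma<\infty$. For every $\delta\in(0,\frac14)$ there is $M$ with the following property. For all large integers $n$, there are an integer $L\in[(1-2\delta)n,n]$ and a point $z_1\in[-M,M]^2$ such that
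\[
\E_{z_1}\big[F_L;\ \mathbf A_L\in[-M,M]^2\big]\ge e^{-(\gamma+\delta)n}.
\]
\end{lemma}

\begin{proof}
Choose $M$ so that $\E_zF_1\le e^{-(\gamma+2)/\delta}$ outside $[-M,M]^2$. Consider the paths that avoid this square at all integer times in $[0,\delta n]$, or at all integer times in $[(1-\delta)n,n)$. By the Markov property, their total weight is at most $2e^{-(\gamma+2)(\delta n-1)/\delta}$. For large $n$ this is much smaller than $\sup_z\E_zF_n$. Start from a point that nearly attains the supremum. By a union bound there are integers $t_1\le\delta n$ and $t_2\ge(1-\delta)n$ such that the paths lying in the square at both times have weight at least $n^{-2}e^{-(\gamma+o(1))n}$. Drop the weight outside $[t_1,t_2]$ and condition on $\mathbf A_{t_1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
For a fixed Brownian path, $F_1$ is upper semicontinuous in $z$ and tends to zero as $|z|\to\infty$. The same is then true of $\E_zF_1$. Since $\E_zF_1<1$ for every $z$, we get $\Theta(1)<1$, and hence $\lambda>0$. From any point of $[2,4]\times[-1,1]$, the process keeps $0<A<10$ up to time one and ends in the interior of this square with probability at least $c$, by full support and compactness. Iterating gives $\lambda<\infty$.

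Fix a small $\delta>0$ and apply Lemma~\ref{lem:times}. Cover $[-M,M]^2$ by finitely many squares of half-side $\frac14$ centered in it. For one of them, say $\mathcal C$ with center $z_2$,
\[
\E_{z_1}[F_L;\ \mathbf A_L\in\mathcal C]\ge c_M\,e^{-(\lambda+\delta)n}.
\]
Put $y_0=M+3$ and let $z\in\cB_1$. Choose a $C^2$ function $\psi>0$ on $[0,L]$, equal to $\delta$ on $[1,L-1]$, with
\[
(\psi,\dot\psi)(0)=z-z_1,\qquad(\psi,\dot\psi)(L)=(y_0,0)-z_2 .
\]
The two boundary heights are at least $2$, so this can be done with $|\psi|+|\ddot\psi|\le C_M$.

Let $H\in[0,1]$ be the integrand in the statement of the lemma, as a function of the path. If $A\ge0$ and $\mathbf A_L\in\mathcal C$, then $A+\psi$ is positive and ends in $\cB_{1/4}$. Therefore
\[
\E_{z_1}H(A+\psi)\ge c_M\,e^{-\delta L-2C_M}\,e^{-(\lambda+\delta)n}.
\]
The law of $A+\psi$ is a Cameron--Martin shift of the law of the process started at $z$, and $\int\ddot\psi^2\le2C_M^2$. By H\"older's inequality,
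\[
\E_{z_1}H(A+\psi)\le C_{M,\delta}\,(\E_zH)^{1/(1+\delta)} .
\]
Since $n\le L/(1-2\delta)$, we obtain $\E_zH\ge e^{-(\lambda+\epsilon)L}$, uniformly in $z\in\cB_1$, by taking first $\delta$ small and then $n$ large.
\end{proof}

\end{document}
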